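# Power-Law Tails of SGD in Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On least squares, stochastic gradient descent (SGD) turns light-tailed data into power-law tails. It has been proposed that neural networks behave in the same way, with a tail-index governed by the Hessian at the minimum and by the ratio of the stepsize $\eta$ to the batch-size $b$. We study this question for bias-free homogeneous networks trained by one-pass SGD with binary cross-entropy, weight decay $\lambda$ and noisy labels.

First, let the inputs be light-tailed with a bounded positive density, and let the weights carry an arbitrarily small rounding noise. With one trained layer, all stationary moments are finite. With two trained layers of any width, under a stability condition, the stationary law has an exact power-law tail. With three or more, SGD diverges almost surely.

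Second, for two-layer ReLU networks of width and input dimension at least two, with Gaussian inputs of covariance $\Sigma$, the tail-index is $(1+o(1))\,b/(\eta^2\|\Sigma\|)$ as $\eta\to0$. The leading term is independent of the width, the labels and the weight decay, and it is not a function of $\eta/b$. This formula also holds without rounding noise, if the index is defined by the moments that stay bounded in time from a Gaussian initialization.

Third, for the same networks without rounding noise, and for inputs whose support is a ball of radius $B$, this index changes from infinite to finite at $\eta B^2=(2+o(1))\lambda$ as $\eta\to0$.

## 1. Introduction

A binary classifier $f(\theta;x)$ with weights $\theta\in\mathbb R^n$ is usually trained by minimizing the regularized cross-entropy
$$
\mathcal L(\theta)+\frac\lambda2\|\theta\|^2,\qquad \mathcal L(\theta):=\mathbb E\log\big(1+e^{-yf(\theta;x)}\big),
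$$
where $x\in\mathbb R^d$ is an input and $y\in\{-1,1\}$ is its label. With a constant stepsize, the SGD iterates keep fluctuating. Measurements of the gradient noise (Şimşekli et al., 2019) and of trained weights (Martin and Mahoney, 2019) suggest that the fluctuations are heavy-tailed.

Gürbüzbalaban, Şimşekli and Zhu (2021) found a cause. For linear regression, SGD is a random affine recursion, and the theory of Kesten (1973) and Goldie (1991) gives a stationary power law even for Gaussian data. They related its index to $\eta$, $b$ and the curvature. For neural networks they argued by a quadratic expansion at a minimum, and supported the argument with experiments on ReLU networks trained with cross-entropy. An expansion at a minimum, however, does not control the dynamics far from it, where the tail is formed.

Later theory has mostly stayed close to the affine case. Damek and Mentemeier (2024) completed and extended the least squares analysis using the work of Guivarc'h and Le Page (2016). Jiao and Keller-Ressel (2024) bounded the index of a diffusion model of least squares. Hodgkinson and Mahoney (2021) obtained polynomial tail bounds for Lipschitz recursions under assumptions on their growth; see also Alsmeyer (2016). The exact asymptotics of Mirek (2011) require a Lipschitz map that is close to a linear one, while the SGD map of a ReLU network is discontinuous and remains nonlinear at infinity. The closest probabilistic precedent for such maps is the work of Cline (2007) on nonlinear autoregressions.

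For networks, Ziyin et al. (2023) found depth-dependent power laws in a diffusion model of diagonal linear networks. Gess and Heydecker (2026) proved that loss spikes are polynomially likely in a shallow network with scalar input and square loss. Li et al. (2026) derived exact tails for nonlinear SGD when the gradient noise is assumed to have infinite variance. We know of no earlier determination of the tail-index of SGD itself for a nonlinear network with both layers trained on light-tailed data.

**Contributions.** We analyze the dynamics at infinity, where cross-entropy training becomes a perceptron algorithm. All results concern bias-free networks, fresh samples, weight decay and noisy labels.

1. With an arbitrarily small rounding noise and light-tailed inputs of bounded positive density, the number of trained layers decides the tail. One layer gives finite moments of all orders. Two layers give an exact power law whenever the dynamics at infinity is stable. Three or more give almost sure divergence (Theorem 1).
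2. For two-layer ReLU networks of width and input dimension at least two, with Gaussian inputs, we compute the tail-index to leading order as $\eta\to0$, including the constant (Theorem 3). The result covers plain SGD, with the index defined through moments.
3. For plain SGD on these networks, with inputs that fill a ball, we locate the onset of heavy tails as $\eta\to0$ (Theorem 4). They occur at arbitrarily small stepsizes if the weight decay is weak. Least squares with bounded data has no such regime.

## 2. Technical Background

**Power-law tails.** Let $\mathbb S$ be the unit sphere of $\mathbb R^n$, and write $\hat\theta=\theta/\|\theta\|$ and $t_\pm=\max(\pm t,0)$. A law $\pi$ has an *exact power-law tail* of index $\alpha$ if
$$
t^\alpha\,\pi\big(\|\theta\|>t,\ \hat\theta\in\cdot\,\big)\longrightarrow\nu\quad\text{weakly as }t\to\infty \tag{2.1}
$$
for a finite nonzero measure $\nu$. In that case $t^\alpha\pi(g>t)\to\int g_+^\alpha\,d\nu$ for every continuous $g$ that is positively homogeneous of degree one (Resnick, 2007).

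For a sequence of iterates that need not converge, we follow Jiao and Keller-Ressel (2024) and define the *tail-index* by
$$
\alpha:=\sup\Big\{s\ge0:\ \sup_k\mathbb E\|\theta_k\|^s<\infty\Big\}. \tag{2.2}
$$

**Harris' theorem** (Hairer and Mattingly, 2011). Let $P$ be a Markov kernel on $\mathbb R^n$. Suppose that $PH\le cH+C$ for some $c<1$ and some $H\ge0$ with bounded sublevel sets. Suppose also that, for a fixed law $\pi_0$, on every ball and for all large $k$ we have $P^k(\theta,\cdot)\ge c_k\pi_0$ with $c_k>0$. Then there is a unique stationary law $\pi$, it satisfies $\pi(H)<\infty$, and the chain converges to it exponentially fast in total variation.

**Positive operators** (Krein and Rutman, 1948; Kato, 1976). Suppose that a compact operator on $C(\mathbb S)$ maps nonzero nonnegative functions to strictly positive ones. Then its spectral radius is a positive, algebraically simple eigenvalue, with a strictly positive eigenfunction and a positive eigenmeasure. In an analytic family of operators, an isolated algebraically simple eigenvalue and its projection vary analytically.

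**Tauberian theorems** (Widder, 1941). Let $S$ be nondecreasing, and let $G(z)=\int_1^\infty t^{-z}dS(t)$ converge for $\operatorname{Re}z>1$. If $G(z)-A/(z-1)$ extends continuously to $\operatorname{Re}z\ge1$, then $S(t)/t\to A$ (Wiener–Ikehara). If $G$ extends analytically to a neighborhood of $1$, then the integral converges for some real $z<1$ (Landau).

**Small values of polynomials** (Carbery and Wright, 2001). If $q$ is a nonzero polynomial on $\mathbb R^N$ of degree at most $M$, then $\{v:\|v\|\le R,\ |q(v)|\le t\}$ has volume at most $C_qR^Nt^{1/M}$ for $R\ge1$.

## 3. Setup and Main Theoretical Results

The samples $(x_i,y_i)$ are i.i.d., and step $k$ uses a fresh batch $\Omega_k$ of size $b$. Let $D(\theta;x)$ be the gradient of $f$ in $\theta$ returned by backpropagation, and let $\kappa=1-\eta\lambda$. The iterates are
$$
\theta_k=\Psi_k(\vartheta_k),\qquad \vartheta_k=\theta_{k-1}+\varepsilon(1+\|\theta_{k-1}\|)\zeta_k, \tag{3.1}
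$$
$$
\Psi_k(\vartheta)=\kappa\vartheta+\frac\eta b\sum_{i\in\Omega_k}\frac{y_i\,D(\vartheta;x_i)}{1+e^{y_if(\vartheta;x_i)}} .
$$
The $\zeta_k$ are independent and uniform on the unit ball. Throughout,
$$
0<\eta\lambda\le\tfrac12,\qquad 0\le\varepsilon\le\eta\lambda/4 .
$$

The case $\varepsilon=0$ is *plain SGD*. We call the perturbation *rounding noise*, since it is a bounded error relative to the scale of the weights. Because $\kappa(1+\varepsilon)<1$, it cannot produce heavy tails by itself.

The initialization $\theta_0$ is independent of the data and the noise. It has finite moments of all orders and charges every nonempty open set, as a nondegenerate Gaussian does. We make three assumptions.

- **(A1)** The input has a bounded, everywhere positive density and finite moments of all orders.
- **(A2)** For some $p>0$ and all $x$, $\ p\le\mathbb P(y=1\mid x)\le1-p$.
- **(A3)** We have $n\ge2$. The function $f$ is continuous and not identically zero, and at each point it equals one of finitely many polynomials. The Borel map $D$ equals $\nabla_\theta f$ almost everywhere. There is an integer $L\ge1$ such that, for $s,t>0$,
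$$
D(s\theta;tx)=s^{L-1}t\,D(\theta;x),\quad \langle\theta,D(\theta;x)\rangle=Lf(\theta;x),\quad \|D(\theta;x)\|\le C\|\theta\|^{L-1}\|x\|.
$$

Assumption (A3) covers bias-free feedforward networks made of dense layers, convolutions, pooling and ReLU or leaky ReLU units, with $L$ trained layers and any number of frozen ones. Our main example is
$$
f(\theta;x)=\sum_{j=1}^m a_j\,\phi(w_j^Tx),\qquad\phi(t)=\max(t,\ell t), \tag{3.2}
$$
where all $a_j$ and $w_j$ are trained, $\ell\in[0,1]$, and we set $\phi'(0)=1$. The ReLU is the case $\ell=0$.

The analysis starts from one identity. Since $t/(1+e^t)+t_-\in[0,1/e]$ for all real $t$,
$$
\langle\vartheta,\Psi_k(\vartheta)\rangle=\kappa\|\vartheta\|^2-\frac{\eta L}b\sum_{i\in\Omega_k}\big(y_if(\vartheta;x_i)\big)_-+R,\qquad 0\le R\le\frac{\eta L}e. \tag{3.3}
$$
The first two terms have the same order in $\vartheta$ exactly when $L=2$. Thus the two-layer classifier shares with linear regression a loss that grows quadratically in the weights.

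For large weights, $\Psi_k$ is close to the perceptron map
$$
\Psi_k^\infty(\vartheta)=\kappa\vartheta+\frac\eta b\sum_{i\in\Omega_k}y_i\mathbf 1\{y_if(\vartheta;x_i)<0\}\,D(\vartheta;x_i),
$$
which satisfies (3.3) with $R=0$. When $L=2$, the chain
$$
\theta_k^\infty=\Psi_k^\infty\big(\theta^\infty_{k-1}+\varepsilon\|\theta_{k-1}^\infty\|\zeta_k\big)
$$
commutes with dilations. It takes the place of the random matrix product in linear regression. For $s>0$ we set
$$
h(s)=\lim_{k\to\infty}\Big(\sup_{\|\theta_0^\infty\|=1}\mathbb E\|\theta_k^\infty\|^s\Big)^{1/k},
$$
which exists by submultiplicativity. We call the dynamics *stable* if $h(s)<1$ for some $s>0$.

**Theorem 1.** *Assume (A1)–(A3) and $\varepsilon>0$.*

*(i) If $L=1$, there is a unique stationary law, and all its moments are finite. It is sub-Gaussian if the inputs are.*

*(ii) If $L=2$ and the dynamics is stable, then the tail-index $\alpha$ is finite and is the unique positive solution of $h(\alpha)=1$. The iterates converge exponentially fast in total variation to a unique stationary law $\pi$. This law has the exact power-law tail (2.1), and $\nu$ has full support.*

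*(iii) If $L\ge3$, then $\|\theta_k\|\to\infty$ and $\liminf_k k^{-1}\log\log\|\theta_k\|>0$ almost surely. In particular there is no stationary law, however small the stepsize.*

All proofs are in the Appendix. In case (ii), every weight is heavy-tailed, and the variance can be infinite.

**Corollary 2.** *Assume (A1)–(A3), $L=2$ and $\varepsilon>0$.*

*(i) If the dynamics is stable, then $t^\alpha\pi(u^T\theta>t)$ has a finite positive limit for every $u\in\mathbb S$. So does $t^{\alpha/2}\pi(\mathcal L(\theta)>t)$.*

*(ii) Fix the network, the data law, $b$, $\kappa$ and $\varepsilon$. For every $s>0$ there is a stepsize $\eta$, with $\lambda=(1-\kappa)/\eta$, for which the dynamics is stable and $\alpha=s$.*

**The value of the tail-index.** The function $h$ is defined by a nonlinear chain in dimension $m(d+1)$. For ReLU networks, its root nevertheless has a simple asymptotic form.

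**Theorem 3.** *Consider the ReLU network (3.2) with $m,d\ge2$. Assume (A2) and $x\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and let $\sigma^2$ be the largest eigenvalue of $\Sigma$. The following statements hold for every $\varepsilon\in[0,\eta\lambda/4]$, including plain SGD.*

*(i) If $\eta\operatorname{tr}\Sigma<\lambda$, then the dynamics is stable and*
$$
\alpha\ge\frac b{\eta^2\sigma^2}\Big(1-\frac{\eta\operatorname{tr}\Sigma}\lambda\Big).
$$

*(ii) For every $\gamma>0$ there is $\eta_0=\eta_0(\gamma,m,b,\lambda,p,\Sigma)>0$ such that, for each $\eta\le\eta_0$, there is $c>0$ with*
$$
\sup_k\mathbb P(\|\theta_k\|>t)\ge c\,t^{-(1+\gamma)b/(\eta^2\sigma^2)},\qquad t\ge1 .
$$

*Consequently, as $\eta\to0$ with the other parameters fixed, and uniformly in $\varepsilon$,*
$$
\alpha=(1+o(1))\,\frac{b}{\eta^2\sigma^2}. \tag{3.4}
$$

For $\varepsilon>0$, Theorem 1 identifies (3.4) as the exponent of the exact stationary power law.

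**Relation to the Hessian and to $\eta/b$.** To leading order, (3.4) confirms the trends found by Gürbüzbalaban et al. (2021): larger steps, smaller batches and larger inputs give heavier tails. It differs from their picture in two ways. The relevant ratio is $\eta^2/b$, so doubling both $\eta$ and $b$ asymptotically halves the index. Also, the labels, the width and the weight decay determine the minimizers and their Hessians, but none of them enters the leading term.

**The mechanism.** A sample that is misclassified by a small margin produces an update almost orthogonal to $\theta$, so it increases the norm. The increase is largest when all neurons point along the input. This can happen at a small margin if the neurons form two nearly parallel groups whose outputs cancel. Such updates push the two groups apart. An input near the ReLU kink of one group activates only that group, and turns it back with almost no loss of norm. Alternating the two kinds of samples gives sustained growth at essentially the largest possible rate.

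This mechanism does not require large inputs.

**Theorem 4.** *Consider plain SGD on the ReLU network (3.2) with $m,d\ge2$. Assume (A2), and let the support of $x$ be the ball of radius $B$ centered at the origin. For every $\gamma\in(0,1)$ there is $\eta_0(\gamma,B)>0$ such that the following holds for $\eta\le\eta_0$ and every batch-size.*

*(i) If $2\lambda\ge(1+\gamma)\eta B^2$, then $\sup_k\|\theta_k\|\le\|\theta_0\|+C$ almost surely, and $\alpha=\infty$.*

*(ii) If $2\lambda\le(1-\gamma)\eta B^2$, then $\sup_k\mathbb P(\|\theta_k\|>t)\ge ct^{-s}$ for all $t\ge1$ and some $c>0$, $s<\infty$. In particular, $\alpha<\infty$.*

In ridge regression with the same inputs and bounded labels, every step is a strict contraction once $\eta B^2\le1$. There the iterates stay bounded for every $\lambda>0$.

**Three regimes for depth without rounding noise.** For plain SGD, the classification of Theorem 1 persists at the level of moments.

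**Proposition 5.** *Assume (A1), (A2) and $\varepsilon=0$. Consider a fully connected bias-free network with activation $\phi$ and $L$ layers, all trained.*

*(i) If $L=1$, then $\alpha=\infty$.*

*(ii) If $L=2$, then $\alpha<\infty$ for every stepsize, and $\alpha\ge2$ when $\eta\,\mathbb E\|x\|^2<\lambda$. Every stationary law other than the point mass at $0$ satisfies $\pi(\|\theta\|>t)\ge ct^{-s}$ for all $t\ge1$ and some $c>0$, $s<\infty$.*

*(iii) If $L\ge3$ and $\ell>0$, then $\alpha=0$.*

**Further discussion.** We prove the exact asymptotics (2.1) and almost sure divergence only for $\varepsilon>0$. For plain SGD with $L\ge2$ the origin is absorbing, and we do not claim that another stationary law exists. Formula (3.4) concerns small stepsizes, where the index is large; small indices are supplied by Corollary 2. Theorem 1(iii) does not say that divergence is visible within a practical training time. Finally, all tails here refer to the law of the weights across runs, not to the histogram of one trained network.

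## 4. Conclusion and Future Directions

In the setting above, SGD generates power-law tails in two-layer classifiers from light-tailed data. The index is determined by the perceptron dynamics at infinity. For ReLU networks with $m,d\ge2$ and Gaussian inputs, it equals $b/(\eta^2\sigma^2)$ to leading order in the stepsize.

Three questions remain. (i) An exact stationary power law for plain SGD would require understanding which neurons vanish or merge. (ii) Normalization layers lower the degree of homogeneity, and may restore a stationary power law in deep networks. (iii) On a finite dataset the samples used by our mechanism may be unavailable, so the threshold of Theorem 4 may change.

## Appendix A. Proofs of Main Results

Positive constants $c,C$ may change from line to line. We write $P$ for the kernel of (3.1), and $P_\infty$ for that of $\theta^\infty_k$. For a function $\psi$ on $\mathbb S$ and $\operatorname{Re}z>0$, put
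$$
\psi_z(\theta)=\|\theta\|^z\psi(\hat\theta),\qquad\psi_z(0)=0 .
$$
When $L=2$, let $T_z\psi$ be the restriction of $P_\infty\psi_z$ to $\mathbb S$. By homogeneity, $P_\infty\psi_z=(T_z\psi)_z$. The lemmas used below are proved in Appendix B.

### A.1 Proof of Theorem 1

**Part (i).** When $L=1$,
$$
\|\theta_k\|\le\kappa(1+\varepsilon)\|\theta_{k-1}\|+\varepsilon+C\eta\max_{i\in\Omega_k}\|x_i\| . \tag{A.1}
$$
Since $\kappa(1+\varepsilon)<1$, Lemma 6 and Harris' theorem give a unique stationary law. Start the chain at $0$ and apply the triangle inequality to (A.1), either in $L^s$ or in the sub-Gaussian norm. The resulting bounds are uniform in $k$, and they pass to the limit by Fatou's lemma.

**Part (ii).** We compare $P$ with $P_\infty$, as in the implicit renewal method of Goldie (1991). The use of Mellin transforms with the theorems of Wiener–Ikehara and Landau follows the treatment of affine recursions in the appendix of Guivarc'h and Le Page (2016).

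*Step 1: stationarity and moments.* By Lemma 8, $h$ is analytic, log-convex and tends to infinity. By Jensen's inequality, $h(s)^{1/s}$ is nondecreasing. Stability therefore gives a unique root $\alpha>0$ of $h=1$. Moreover, $h<1$ on $(0,\alpha)$, $h>1$ on $(\alpha,\infty)$, and $h'(\alpha)>0$. We check at the end that this root equals (2.2).

Let $e^{(s)}$ be the positive eigenfunction of $T_s$, and let $H_s(\theta)=\|\theta\|^se^{(s)}(\hat\theta)$. This function is comparable to $\|\theta\|^s$. By Lemma 7,
$$
|PH_s-h(s)H_s|\le C(1+\|\theta\|)^{s-\gamma} \tag{A.2}
$$
for some $\gamma>0$. For $s<\alpha$ this is a drift inequality. With Lemma 6, Harris' theorem gives the stationary law $\pi$, exponential convergence, and finiteness of all moments of $\pi$ of order less than $\alpha$. Lemma 6 also shows that $\pi$ has unbounded support.

*Step 2: continuation of the Mellin transform.* For Lipschitz $\psi$, put
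$$
\Delta(z)\psi=\int(P\psi_z-P_\infty\psi_z)\,d\pi .
$$
By Lemma 7 and Step 1, $\Delta(z)$ is an analytic family of bounded functionals on $\mathrm{Lip}(\mathbb S)$, in a neighborhood of $\{0<\operatorname{Re}z\le\alpha\}$.

Let $0<\operatorname{Re}z<\alpha$. Stationarity gives $\Delta(z)\psi=\pi\big((\psi-T_z\psi)_z\big)$. The spectral radius of $T_z$ is at most $h(\operatorname{Re}z)<1$, so
$$
\pi(\psi_z)=\Delta(z)(I-T_z)^{-1}\psi. \tag{A.3}
$$

By Lemma 8(iii), the right side is analytic near every point of the line $\operatorname{Re}z=\alpha$ other than $\alpha$. Let $\nu_\alpha$ be the eigenmeasure of $T_\alpha$, normalized by $\nu_\alpha(e^{(\alpha)})=1$. The eigenvalue $1$ is simple and $h'(\alpha)>0$. Hence, near $z=\alpha$, the right side of (A.3) equals
$$
\frac{C_*\,\nu_\alpha(\psi)}{\alpha-z}+\text{an analytic function},\qquad C_*=\frac{\Delta(\alpha)e^{(\alpha)}}{h'(\alpha)} .
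$$

*Step 3: inversion.* For $\psi\ge0$, apply the Wiener–Ikehara theorem to
$$
S(t)=\int_{1<\|\theta\|\le t}\|\theta\|^{\alpha+1}\psi(\hat\theta)\,d\pi .
$$
For $1<\operatorname{Re}z<\alpha+1$, its transform differs from $\pi(\psi_{\alpha+1-z})$ by the integral over the unit ball, which is analytic for $\operatorname{Re}z<\alpha+1$. Thus $S(t)/t\to C_*\nu_\alpha(\psi)$, and in particular $C_*\ge0$. Integration by parts gives
$$
t^\alpha\int_{\|\theta\|>t}\psi(\hat\theta)\,d\pi=t^\alpha\int_t^\infty u^{-\alpha-1}dS(u)\longrightarrow\frac{C_*}\alpha\,\nu_\alpha(\psi).
$$
This is (2.1) with $\nu=C_*\nu_\alpha/\alpha$, provided that $C_*\ne0$.

*Step 4: positivity.* Suppose that $C_*=0$. Landau's theorem with $\psi=1$ then gives $\pi(H_s)<\infty$ for some $s>\alpha$. Since $h(s)>1$, (A.2) gives $PH_s>H_s$ on $\{H_s>K\}$ for a large $K$.

Let $V=(H_s-K)_+$. By Jensen's inequality, $PV\ge(PH_s-K)_+$. Hence $PV\ge V$ everywhere, with strict inequality on $\{H_s>K\}$. Since $\pi(PV)=\pi(V)<\infty$, this set is $\pi$-null. This contradicts the unbounded support of $\pi$.

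Therefore $C_*>0$, and $\nu$ has full support by Lemma 8. Finally, $\sup_k\mathbb E\|\theta_k\|^s$ is finite for $s<\alpha$ by (A.2), and infinite for $s>\alpha$ by Fatou's lemma. So $\alpha$ is the tail-index (2.2).

**Part (iii).** This is an instability of an explicit scheme with superlinear drift, of the kind known for discretized Langevin diffusions (Roberts and Tweedie, 1996).

Take $k_1$ from Lemma 9, and start the chain at a point with $\log\|\theta\|=u$, where $u$ is large. Apply Lemma 9(i) at each step with $t=e^{-\sqrt u}$. Outside an event of probability at most $Ce^{-\sqrt u/2}$,
$$
\min_{k\le k_1}\log\|\theta_k\|\ge u-k_1\sqrt u. \tag{A.4}
$$
By Lemma 9(ii), $\log\|\theta_{k_1}\|\ge3u/2$ with probability at least some $c_1>0$.

Let $V(\theta)=1/\max(\log\|\theta\|,u_0)$. If $u_0$ is large and $u\ge u_0$, the two estimates give
$$
P^{k_1}V(\theta)\le\frac{1-c_1/3+o(1)}u+Ce^{-\sqrt u/2}\le\Big(1-\frac{c_1}4\Big)V(\theta).
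$$

Observe the chain at multiples of $k_1$. Until it enters the ball $\mathcal B=\{\|\theta\|\le e^{u_0}\}$, the sequence $(1-c_1/4)^{-j}V(\theta_{jk_1})$ is a nonnegative supermartingale. From a point with $\log\|\theta\|\ge2u_0$, the probability of ever entering $\mathcal B$ is therefore at most $1/2$. By Lemma 6, the observed chain moves from $\mathcal B$ to such a point in a fixed number of steps, with probability bounded below. Hence it visits $\mathcal B$ only finitely often.

Apply supermartingale convergence from each deterministic starting time. It shows that $V(\theta_{jk_1})=O((1-c_1/4)^j)$ almost surely, so $\log\|\theta_{jk_1}\|$ grows at least exponentially in $j$. The conditional Borel–Cantelli lemma and (A.4) extend this to the intermediate times. ∎

### A.2 Proof of Corollary 2

(i) The first limit is $\int(u^T\omega)_+^\alpha\,d\nu(\omega)$, which is positive because $\nu$ has full support. For the second, let $g(\theta)=(\mathbb E(yf(\theta;x))_-)^{1/2}$. This function is continuous and homogeneous of degree one. It is not identically zero, by (A1) and (A2). Since $0\le\mathcal L-g^2\le\log2$, the second limit is $\int g^\alpha d\nu>0$.

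(ii) Fix $s$. With $\kappa$ fixed, $\Psi_1^\infty$ is affine in $\eta$. Hence the compact operator $T_s$ on $\mathrm{Lip}(\mathbb S)$ is norm-continuous in $\eta$, and its spectral radius $h(s)$ is continuous in $\eta$. We have
$$
h(s)\le(1+\varepsilon)^s\,\mathbb E\big(\kappa+C\eta\max_{i\in\Omega_1}\|x_i\|\big)^s,
$$
which is less than $1$ for small $\eta$. By (B.2) below and (3.3), $h(s)\to\infty$ as $\eta\to\infty$. So $h(s)=1$ for some $\eta$.

For this $\eta$ we have $h\le1$ on $(0,s)$. The function $h$ is analytic and unbounded, so it is not constant on that interval. The dynamics is therefore stable, and $\alpha=s$. ∎

### A.3 Proofs of Theorems 3 and 4

**Upper bounds on the tail.** The network (3.2) satisfies $\|D(\theta;x)\|\le\|\theta\|\|x\|$. Expanding the square and using (3.3), as in the perceptron argument of Novikoff (1962), we obtain
$$
\|\Psi_k(\vartheta)\|^2\le(\kappa^2+\eta^2Z_k)\|\vartheta\|^2+2\eta,\qquad Z_k=\frac1b\sum_{i\in\Omega_k}\|x_i\|^2. \tag{A.5}
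$$
The map $\Psi_k^\infty$ satisfies the same bound without the term $2\eta$. With $M_k=(1+\varepsilon)(\kappa^2+\eta^2Z_k)^{1/2}$, it follows that
$$
\|\theta_k\|\le M_k\|\theta_{k-1}\|+M_k+\sqrt{2\eta},\qquad h(s)\le\mathbb EM_1^s .
$$
If $\mathbb EM_1^s<1$, the dynamics is thus stable and $\sup_k\mathbb E\|\theta_k\|^s<\infty$. Here we use Minkowski's inequality when $s\ge1$, and subadditivity when $s<1$.

We have $\varepsilon-(1-\kappa^2)/2\le-\eta\lambda/2$. Let $\sigma_l^2$ be the eigenvalues of $\Sigma$. For Gaussian inputs and $s<b/(\eta^2\sigma^2)$,
$$
\begin{aligned}
\mathbb EM_1^s&\le e^{-s\eta\lambda/2}\,\mathbb Ee^{s\eta^2Z_1/2}
=e^{-s\eta\lambda/2}\prod_{l=1}^d\Big(1-\frac{s\eta^2\sigma_l^2}b\Big)^{-b/2}\\
&\le\exp\Big(-\frac{s\eta\lambda}2+\frac{s\eta^2\operatorname{tr}\Sigma}{2(1-s\eta^2\sigma^2/b)}\Big).
\end{aligned}
$$
This is less than $1$ when $s\eta^2\sigma^2/b<1-\eta\operatorname{tr}\Sigma/\lambda$, which proves Theorem 3(i).

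Under the condition of Theorem 4(i), $\kappa^2+\eta^2B^2<1$ for small $\eta$. That statement then follows by iterating (A.5).

**From the growth cycle to a lower bound.** Fix $\delta$, $\rho$ and $\xi$ as in Lemma 10, and take $N$, $\mathcal R$, $\beta$ and the two lists of moves from that lemma. Suppose that
$$
2\varepsilon\le\beta,\qquad\Lambda:=\kappa^{2N+2}e^{(1-6\delta)N\rho^2}>1. \tag{A.6}
$$
We say that an SGD step *follows* the move $(X,r)$ if three conditions hold:

- all labels in the batch equal $r$;
- all inputs satisfy $\|\eta x_i/\kappa-X\|\le\beta$;
- for each $j$, the block of $\zeta_k$ belonging to neuron $j$ makes an angle at most $\beta/2$ with $(a_j,w_j)$.

By homogeneity in $x$, such a step satisfies
$$
\frac{\theta_k}\kappa=\vartheta_k+\frac rb\sum_i\gamma_i\,D(\vartheta_k;\eta x_i/\kappa),\qquad\gamma_i=\frac1{1+e^{rf(\vartheta_k;x_i)}} .
$$
If $\|\theta_{k-1}\|\ge1$, the angle condition and (A.6) make $\vartheta_k$ a perturbation of the kind allowed in Lemma 10. That lemma gives $rf(\vartheta_k;x_i)\le-(\kappa\beta/\eta)\|\theta_{k-1}\|^2$. So $\gamma_i\ge1-\beta$ whenever $\|\theta_{k-1}\|\ge K$, for a large constant $K\ge1$. By induction along the list, SGD then executes the moves with accuracy $\beta$, up to a factor $\kappa$ per step. This factor does not affect the conclusions about directions, because moves commute with dilations.

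With positive probability, $\theta_0\in\mathcal R$ and $w_1^T\xi\ge2^{2N+3}K$. Suppose that SGD then follows the appropriate list $i$ times in a row. The norm stays above $K$ throughout, and at the end it exceeds $\Lambda^i$.

Let $q>0$ be a lower bound on the conditional probability of following one list. We conclude that
$$
\sup_k\mathbb P(\|\theta_k\|>t)\ge c\,t^{-\log(1/q)/\log\Lambda},\qquad t\ge1. \tag{A.7}
$$
At each step, the label condition has probability at least $p^b$ given the inputs. The angle condition has a positive probability that depends only on $\beta$, $m$ and $d$.

**Proof of Theorem 3(ii).** Let $\xi$ be a top eigenvector of $\Sigma$. For either list,
$$
\sum_lX_l^T\Sigma^{-1}X_l=2N\rho^2/\sigma^2+O(\rho^3),
$$
with a constant that depends on $\delta$ and $\Sigma$. Fix $\rho$ so small that this sum is at most $(2+\delta)N\rho^2/\sigma^2$.

Now let $\eta\to0$. Integrating the Gaussian density over the unit ball around $\kappa X/\eta$ gives
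$$
\mathbb P\big(\|\eta x/\kappa-X\|\le\beta\big)\ge\exp\Big(-\frac{X^T\Sigma^{-1}X+o(1)}{2\eta^2}\Big).
$$
For small $\eta$, condition (A.6) therefore holds, and we may take
$$
\log\frac1q\le\frac{(1+\delta)\,bN\rho^2}{\eta^2\sigma^2},\qquad\log\Lambda\ge(1-7\delta)N\rho^2 .
$$
Choose $\delta$ with $(1+\delta)/(1-7\delta)\le1+\gamma$. Then (A.7) proves part (ii). By Markov's inequality, $\alpha\le(1+\gamma)b/(\eta^2\sigma^2)$. Together with part (i), this gives (3.4). ∎

**Proof of Theorem 4(ii).** Take any unit vector $\xi$, and let $\rho=(1-\delta)\eta B$. For small $\eta$, Lemma 10 applies, and all the points $\kappa X_l/\eta$ lie in the ball of radius $B$. There are finitely many of them, so we may take $q>0$.

Since $\eta\lambda\le\eta^2B^2/2$, we also have $\log(1/\kappa)\le(1+\delta)\eta\lambda$ for small $\eta$. Using $N\ge1/\delta$, we find
$$
\frac{\log\Lambda}N\ge\eta^2B^2\big[(1-6\delta)(1-\delta)^2-(1+\delta)^2(1-\gamma)\big].
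$$
This is positive when $\delta$ is small in terms of $\gamma$. The claim follows from (A.7). ∎

### A.4 Proof of Proposition 5

Part (i) follows from (A.1), and the bound $\alpha\ge2$ in part (ii) follows from (A.5).

For the rest of (ii), we apply to a single neuron the expansion argument of Alsmeyer (2016) and Hodgkinson and Mahoney (2021). Let $(a,w)\neq0$ be a neuron, and write $w=\|w\|\xi$ with $\|\xi\|=1$. For at least one sign $r$, the set
$$
\{x:\ \xi^Tx\ge6/\eta,\ \ rf(\theta;x)\le0\}
$$
has probability at least $\frac12\mathbb P(\xi^Tx\ge6/\eta)$. By (A1), this is bounded below uniformly in $\xi$. So with probability at least some $q>0$, independent of $\theta$, the whole batch lies in this set and has label $r$.

On that event all logistic weights are at least $1/2$, and the updated neuron $(a',w')$ satisfies
$$
\begin{pmatrix}a'\\ \xi^Tw'\end{pmatrix}=\begin{pmatrix}\kappa&g\\ g&\kappa\end{pmatrix}\begin{pmatrix}a\\ \|w\|\end{pmatrix},\qquad|g|\ge3 .
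$$
Both singular values of this matrix are at least $2$. Hence, with probability at least $q^k$, the norm of the neuron grows by a factor of at least $2^k$ in $k$ steps. Starting from $\theta_0$ or from a stationary law, we obtain both claims with $s=\log_2(1/q)$.

For (iii), suppose that within each layer all weights have the same sign, and that all weights have absolute values in $[u,v]$. Then $f$ has constant sign on $[1,2]^d$. With probability at least some $q>0$, all inputs of the batch lie in this cube and are misclassified.

Since $\ell>0$, the activations have a common sign within each layer, and so do the backpropagated signals. On the above event, the gradient steps within each layer therefore have a common sign and absolute values in $[2cu^{L-1},Cv^{L-1}/2]$, for suitable constants $c,C$. If $v\le cu^{L-1}$, the new weights again have a common sign within each layer, and their absolute values lie in $[cu^{L-1},Cv^{L-1}]$.

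Thus $\tilde u=c^{1/(L-2)}u$ and $\tilde v=C^{1/(L-2)}v$ are both raised to the power $L-1$. The conditions $\tilde u>K$ and $\tilde v<\tilde u^{3/2}$ are preserved, and for large $K$ they imply $v\le cu^{L-1}$. They hold initially with positive probability. Hence $\mathbb P(\|\theta_k\|\ge c'K^{2^k})\ge c'q^k$ for some $c'>0$, and no positive moment stays bounded. ∎

## Appendix B. Supporting Lemmas

Lemmas 6–9 assume (A1)–(A3) and $\varepsilon>0$. The first provides the minorization needed in Harris' theorem.

**Lemma 6.** *Let $\pi_0$ be the law of $\Psi_1(\vartheta)$, where $\vartheta$ is uniform on the ball of radius $\varepsilon/2$ around $0$. Then $\pi_0$ has unbounded support. For every $K$ and all large $k$, there is $c_k>0$ such that $P^k(\theta,\cdot)\ge c_k\pi_0$ whenever $\|\theta\|\le K$.*

*Proof.* The function $f$ is continuous, homogeneous in both arguments and not identically zero. By (A1) and (A2), the variable $(yf(\vartheta;x))_-$ is therefore unbounded. The first claim follows from (3.3).

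When $\zeta_k$ and the inputs are small, a step is arbitrarily close to $\theta\mapsto\kappa\theta$, uniformly on bounded sets. For large $k$ we thus have $\|\theta_{k-1}\|\le\varepsilon/2$ with probability bounded below over $\|\theta\|\le K$. On this event, $\vartheta_k$ is uniform on a ball of radius at most $2\varepsilon$ that contains the ball of radius $\varepsilon/2$ around $0$. ∎

The next lemma quantifies the approach to the perceptron dynamics.

**Lemma 7.** *(i) If $L\ge2$, there is $\gamma>0$ such that, from any starting point with $\|\theta\|\ge1$,*
$$
\mathbb P\big(\|\Psi_1(\vartheta_1)-\Psi_1^\infty(\vartheta_1)\|>1\big)\le C\|\theta\|^{-\gamma}.
$$
*(ii) If $L=2$, then for every compact subset of $\{\operatorname{Re}z>0\}$ there are $C,\gamma>0$ such that, for $z$ in that set,*
$$
|P\psi_z(\theta)-P_\infty\psi_z(\theta)|\le C\|\psi\|_{\mathrm{Lip}}(1+\|\theta\|)^{\operatorname{Re}z-\gamma}.
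$$
*Here $\|\psi\|_{\mathrm{Lip}}$ is the sum of the supremum norm and the Lipschitz constant.*

*Proof.* (i) Let $R=\|\theta\|$. The vector $\vartheta_1/R$ has a bounded density supported in the ball of radius $2$. Apply the polynomial estimate of Section 2 to each nonzero polynomial piece of $f$, on the set $\|x\|\le t^{-c}$ with $c$ small, and use Markov's inequality outside that set. This gives
$$
\mathbb P\big(0<|f(\vartheta_1/R;x)|\le t\big)\le Ct^\gamma,\qquad 0<t\le1 .
$$
Take $t=R^{1-L}$. Outside an event of probability $CR^{-\gamma}$, with $\gamma\le1$, every sample has $\|x_i\|\le R$, and either $f(\vartheta_1;x_i)=0$ or $|f(\vartheta_1;x_i)|>R$.

The gradient of $f$ vanishes almost everywhere on $\{f=0\}$, so samples of the first kind contribute nothing. The others contribute at most $CR^Le^{-R}$ to the difference. This is at most $1$ for large $R$, and bounded $R$ is absorbed into the constant.

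(ii) We may assume that $R\ge1$. The uniform laws on concentric balls of radii $\varepsilon R$ and $\varepsilon(1+R)$ are within $n/R$ in total variation. By (i), we can couple the two chains so that $\|\theta_1-\theta_1^\infty\|\le1$ outside an event of probability $CR^{-\gamma}$. Both vectors have norm at most $CR(1+\max_i\|x_i\|)$.

Off the exceptional event,
$$
|\psi_z(\theta_1)-\psi_z(\theta_1^\infty)|\le C\|\psi\|_{\mathrm{Lip}}(1+\|\theta_1\|)^{(\operatorname{Re}z-1)_+}.
$$
By the Cauchy–Schwarz inequality, the exceptional event contributes at most $C\|\psi\|_\infty R^{\operatorname{Re}z-\gamma/2}$. Decreasing $\gamma$ completes the proof. ∎

We now describe the spectrum of the operators $T_z$.

**Lemma 8.** *Let $L=2$.*

*(i) For $\operatorname{Re}z>0$, the operators $T_z:C(\mathbb S)\to\mathrm{Lip}(\mathbb S)$ are bounded and analytic in $z$. In particular, they are compact on both spaces.*

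*(ii) For $s>0$, $h(s)$ is an algebraically simple eigenvalue of $T_s$. It has a strictly positive Lipschitz eigenfunction and a positive eigenmeasure of full support. The function $h$ is analytic, log-convex and tends to infinity.*

*(iii) If $h(\alpha)=1$ and $t\ne0$ is real, then $I-T_{\alpha+it}$ is invertible on $\mathrm{Lip}(\mathbb S)$.*

*Proof.* (i) The value $T_z\psi(\omega)$ is the average of $\vartheta\mapsto\mathbb E\psi_z(\Psi_1^\infty(\vartheta))$ over the ball of radius $\varepsilon$ around $\omega$. This function is bounded by $C\|\psi\|_\infty$ for $\|\vartheta\|\le2$, locally uniformly in $z$. Averages of a bounded function over a moving ball are Lipschitz in the center. Analyticity follows by dominated convergence, and compactness from the Arzelà–Ascoli theorem.

(ii) Since $T_s^k1(\omega)=\mathbb E[\|\theta_k^\infty\|^s\mid\theta^\infty_0=\omega]$, the spectral radius of $T_s$ is $h(s)$.

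Given $\zeta_1$ and the inputs, with probability at least $p^b$ no sample is misclassified. In that case $\theta_1^\infty=\kappa(\omega+\varepsilon\zeta_1)$. The direction of this vector has a density bounded below on a cap of fixed radius around $\omega$. The sphere is connected, so there are $k_0$ and $c>0$ such that
$$
T_s^{k_0}\psi\ge c^{1+s}\int_{\mathbb S}\psi(\omega)\,d\omega\qquad\text{for all }\psi\ge0,\ s>0. \tag{B.1}
$$
Here $d\omega$ is the uniform law, and $k_0,c$ depend only on $n,p,b,\kappa,\varepsilon$.

The Krein–Rutman theorem applies to $T_s^{k_0}$. Its one-dimensional leading eigenspaces are invariant under $T_s$ and its adjoint, which gives the claims about the eigenvalue and the eigenfunction. By (B.1), the eigenmeasure has full support.

Under a small real change of $s$, the perturbed eigenfunction stays positive, so the perturbed eigenvalue is still the spectral radius. Hence $h$ is analytic. Log-convexity follows from Hölder's inequality.

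Applying (B.1) to $\psi=T_s1$ and iterating, we get
$$
h(s)^{k_0+1}\ge c^{1+s}\,\mathbb E\|\theta_1^\infty\|^s,\qquad\theta_0^\infty\text{ uniform on }\mathbb S. \tag{B.2}
$$
As in Lemma 6, $\|\theta_1^\infty\|$ is unbounded. Its $L^s$ norm therefore tends to infinity, and so does $h(s)$.

(iii) By compactness, it suffices to exclude a nonzero solution of $T_{\alpha+it}\psi=\psi$. For such a solution, $|\psi|\le T_\alpha|\psi|$. Integrating against the eigenmeasure shows that equality holds, so $|\psi|$ is strictly positive.

Equality in the triangle inequality then forces $\|\theta_1^\infty\|^{it}(\psi/|\psi|)(\hat\theta_1^\infty)$ to be almost surely constant on $\{\theta_1^\infty\ne0\}$, for each starting point $\omega$. By continuity, $\theta\mapsto\|\theta\|^{it}(\psi/|\psi|)(\hat\theta)$ is constant on the ball of radius $\kappa\varepsilon$ around $\kappa\omega$. Along a radial segment this is impossible when $t\ne0$. ∎

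For deeper networks, the norm rarely collapses, and with probability bounded below it is raised to a power.

**Lemma 9.** *Let $L\ge3$, and start the chain at $\theta$.*

*(i) For $\|\theta\|\ge1$ and $t>0$, we have $\mathbb P(\|\theta_1\|\le t\|\theta\|)\le C(t+\|\theta\|^{-2})^{1/2}$.*

*(ii) There are $k_1$ and $c>0$ such that $\mathbb P(\|\theta_{k_1}\|\ge c\|\theta\|^{L-1})\ge c$ for all sufficiently large $\|\theta\|$.*

*Proof.* (i) Let $t'=t+\|\theta\|^{-2}$, which we may assume to be small. Condition on $\vartheta_1$, whose norm is comparable to $\|\theta\|$. By (3.3), the event forces $\sum_i(y_if(\vartheta_1;x_i))_-$ to lie within a factor $1\pm Ct'$ of a fixed positive number.

For each of the $2^b$ label vectors, this sum is homogeneous of degree one in $(x_1,\dots,x_b)\in\mathbb R^{bd}$. The constraint therefore meets each ray in an interval of relative length at most $Ct'$. Inside the ball of radius $R$, it defines a set of volume at most $Ct'R^{bd}$. By (A1), its probability is at most $Ct'R^{bd}+CR^{-bd}$. Take $R^{bd}=t'^{-1/2}$.

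(ii) By continuity, there are a cap $\mathcal C\subset\mathbb S$ and a nonempty open set of inputs on which $|f(\omega;x)|\ge c$ for all $\omega\in\mathcal C$.

At each step, with probability bounded below, the rounding noise either moves the direction closer to the center of $\mathcal C$ by $\varepsilon/4$, or places it in the concentric cap of half the radius. Given the noise and the inputs, no sample is misclassified with probability at least $p^b$. In that case, Lemma 7(i) gives $\|\theta_k-\kappa\vartheta_k\|\le1$, apart from an event whose probability tends to zero as $\|\theta\|\to\infty$.

So for a fixed $k_1$, with probability bounded below, $\hat\vartheta_{k_1}\in\mathcal C$ and $\|\vartheta_{k_1}\|\ge c\|\theta\|$. With probability bounded below, one sample of batch $k_1$ is then misclassified with $|f|\ge c\|\vartheta_{k_1}\|^L$. Since $L>2$, identity (3.3) gives $\|\vartheta_{k_1}\|\,\|\theta_{k_1}\|\ge c\|\vartheta_{k_1}\|^L$. ∎

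The last lemma is the deterministic construction behind Theorems 3 and 4. Consider the ReLU network (3.2), and write $\theta^j=(a_j,w_j)$.

A *move* $(X,r)\in\mathbb R^d\times\{-1,1\}$ sends $\theta$ to $\theta+rD(\theta;X)$. It replaces each active neuron by
$$
(a_j+rX^Tw_j,\ \ w_j+ra_jX),
$$
and leaves the others unchanged. The move is executed *with accuracy $\beta$* if it is carried out in the following two stages.

1. The point $\theta$ is replaced by a point $\vartheta$ with $\|\vartheta-\theta\|\le\beta\|\theta\|$ and $\vartheta^j=c_j(\theta^j+e_j)$, where $c_j\ge1$ and $\|e_j\|\le\beta\|\theta^j\|$.
2. The point $\vartheta$ is replaced by $\vartheta+\frac rb\sum_{i=1}^b\gamma_iD(\vartheta;X^{(i)})$, where $\|X^{(i)}-X\|\le\beta$ and $\gamma_i\in[1-\beta,1]$.

**Lemma 10 (growth cycle).** *Let $m,d\ge2$, let $\xi$ be a unit vector, let $\delta>0$ be sufficiently small, and put $N=\lceil1/\delta\rceil$. For every $0<\rho\le\rho_0(\delta)$ there are a cone $\mathcal R$ with nonempty interior, a number $\beta>0$, and two lists of $2N+2$ moves with the following properties.*

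*(a) In each list, the first $2N$ vectors are $\rho\xi+O_\delta(\rho^2)$, and the last two are $O_\delta(\rho^2)$. On $\mathcal R$, all $w_j^T\xi$ are positive.*

*(b) For each starting point in $\mathcal R$, one of the lists satisfies the following whenever it is executed with accuracy $\beta$. At each move, before the second stage is applied, $rf(\vartheta;X^{(i)})\le-\beta\|\theta\|^2$. Each $w_j^T\xi$ stays above half its initial value. At the end, the point is again in $\mathcal R$, and each $w_j^T\xi$ has been multiplied by at least $e^{(1-6\delta)N\rho^2}$.*

*Proof.* Constants in $O(\cdot)$ are absolute, and those in $O_\delta(\cdot)$ depend only on $\delta$. We take $\rho$ so small that every $O_\delta(\rho)$ term below is at most $\delta^6$ in absolute value.

*The cone.* Fix a unit vector $e\perp\xi$ and signs $\chi_j\in\{-1,1\}$, not all equal. Write $w_j=u_j\xi+v_je+w_j^\perp$, and let
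$$
A_j=\frac{\chi_ja_j}{u_j},\qquad V_j=\frac{\chi_jv_j}{\delta^2u_j},\qquad W_j=\frac{\|w_j^\perp\|}{u_j},\qquad U=\sum_ju_j^2,\qquad F=\frac1U\sum_ja_ju_j .
$$
With $\tau=N\rho^2$, define $\mathcal R$ by
$$
u_j>0,\quad|A_j-1|\le\delta^2,\quad|V_j-1|\le\frac\delta2,\quad W_j\le1\quad\text{for all }j,\qquad|F+\rho|\le\tau. \tag{B.3}
$$
To obtain an interior point, take $A_j=V_j=1$ and $W_j=0$, and choose the $u_j$ so that $F=-\rho$. On $\mathcal R$, each of the two sign groups carries at least a third of $U$.

*The lists.* Put
$$
\mu=2(1-\delta)^2,\qquad t_1=\frac{(1-\delta)\rho^2}{\delta^2},\qquad t_2=2Nt_1-(\mu-1)\delta^2\tau>0 .
$$
Let $g=-\delta^2$ if $F\ge-\rho$ at the starting point, and $g=\delta^2$ otherwise. Repeat $N$ times the pair of moves
$$
(\rho\xi+t_1e,\ +1),\qquad\big((\rho-g\rho^2)\xi-t_1e,\ -1\big).
$$
Then perform
$$
\big(t_2(e-(1-\delta)\delta^2\xi),\ -1\big),\qquad\big(t_2(-e-(1-\delta)\delta^2\xi),\ +1\big).
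$$
This gives (a). We first execute the moves exactly.

*The pairs.* All neurons are active, since $w_j^TX=\rho u_j(1+O_\delta(\rho))$. Drop the index $j$. Composing the two moves shows that one pair changes a neuron by
$$
\Delta a=g\rho^2u-\rho^2a+2t_1v,\qquad\Delta u=g\rho^2a-\rho^2u,\qquad\Delta v=2t_1a, \tag{B.4}
$$
up to errors $O_\delta(\rho^3)u$.

Hence, after any of the $N$ pairs, $A_j$, $V_j$ and $F$ are within $O_\delta(\rho^2)$ of their starting values. In particular, $F=-\rho+O_\delta(\rho^2)$ before each pair. In the middle of a pair, $A_j$ and $V_j$ have moved by $O_\delta(\rho)$, while
$$
F=-\rho+\frac\rho U\sum_j(a_j^2+u_j^2)+O_\delta(\rho^2)=\rho\,(1+O(\delta^2)).
$$
At both times,
$$
0\le t_1\sum_ja_jv_j=(1-\delta)\rho^2\sum_jA_jV_ju_j^2\le(1-\delta/3)\rho^2U .
$$

At the first move, $f=\rho FU+t_1\sum_j a_jv_j$. At the second, $f=(\rho-g\rho^2)FU-t_1\sum_j a_jv_j$. In both cases it follows that
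$$
rf\le-\delta\rho^2U/4 .
$$

*The last two moves.* For the first of them,
$$
w_j^TX=t_2\delta^2u_j\,(\chi_jV_j-1+\delta).
$$
The bracket is at least $\delta/4$ if $\chi_j=1$, and at most $-1$ if $\chi_j=-1$. So exactly the positive group is active, and $rf\le-ct_2\delta^3U$. In the same way, the second move activates exactly the negative group and satisfies the same bound.

Over these two moves, each neuron is updated once, with $rX=t_2(\chi(1-\delta)\delta^2\xi-e)$.

*The total change.* We have $t_2(1-\delta)\delta^2=\tau(\mu+O(\delta^4))$ and $2Nt_1-t_2=(\mu-1)\delta^2\tau$. Adding the last update to $N$ copies of (B.4) gives
$$
\begin{aligned}
\Delta a&=\tau\big[(g+\chi\mu)u-a+O(\delta^4)u\big],\\
\Delta u&=\tau\big[(g+\chi\mu)a-u+O(\delta^4)u\big],\\
\Delta v&=\tau\delta^2\big[(\mu-1)a+O(\delta^4)u\big],
\end{aligned}
$$
and $w^\perp$ is unchanged. Consequently,
$$
\begin{aligned}
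\Delta u/u&=\tau\big[\mu-1+O(\delta^2)\big],\\
\Delta A&=\tau\big[(\mu+\chi g)(1-A^2)+O(\delta^4)\big],\\
\Delta V&=\tau\big[(\mu-1)(1-V)+O(\delta^2)\big].
\end{aligned}
$$
For $F$, use $\chi(u^2+a^2)=2au+O(\delta^4)u^2$ and $g(u^2+a^2)=(2g+O(\delta^4))u^2$. These give
$$
\Delta\sum_ja_ju_j=\tau U\big[2g+(2\mu-2)F+O(\delta^4)\big].
$$
Since $F=O(\rho)$, we obtain $\Delta F=\tau(2g+O(\delta^4))$.

Now $\mu-1=1-4\delta+O(\delta^2)$. For small $\delta$, each $u_j$ is therefore multiplied by at least $e^{(1-5\delta)\tau}$. By the choice of $g$, the final point satisfies
$$
|A_j-1|\le(1-\tau)\delta^2,\quad|V_j-1|\le\Big(1-\frac\tau2\Big)\frac\delta2,\quad W_j\le1-\frac\tau2,\quad|F+\rho|\le(1-\delta^2)\tau .
$$
So it lies in $\mathcal R$, with a uniform margin in each of the ratio conditions of (B.3).

*Inexact moves.* Fix $\delta$ and $\rho$. Along every exact cycle starting in $\mathcal R$, we have shown that $|w_j^TX|\ge c\|\theta^j\|$ and $rf\le-c\|\theta\|^2$, with $c>0$ independent of the starting point.

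As long as the active sets agree with the exact ones, an execution with accuracy $\beta$ has three properties:

- the direction of each neuron is within $C\beta$ of its exact value;
- each $u_j$ is at least $1-C\beta$ times its exact value;
- the whole vector is within $C\beta\|\theta\|$ of its exact value.

The first two hold because each neuron is updated by a linear map within $C\beta$ of the exact one, and the factors $c_j\ge1$ do not change directions. The third uses $\|\vartheta-\theta\|\le\beta\|\theta\|$.

For small $\beta$, the first property shows by induction that the active sets do agree, and it controls $A_j$, $V_j$ and $W_j$. The third controls $F$ and $f/\|\theta\|^2$. The uniform margins then give the bound on $rf$ and the return to $\mathcal R$. The second property gives the two lower bounds on $u_j$. This proves (b). ∎
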